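# STRONG STATIONARITY FOR NONSMOOTH, SEMILINEAR HEAT EQUATIONS WITH LOCALIZED OR BOUNDARY CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonsmooth semilinear parabolic equations, strong stationarity is known to be necessary for optimality if the controls are unconstrained and the control operator has dense range. We study the equation $\partial_t y-\Delta y+f(y)=Bu$, with $f$ globally Lipschitz continuous and directionally differentiable, when the range is not dense. The controls are unconstrained and act on a part of the domain, such as a Lipschitz subdomain, or through Neumann data on an open part of a Lipschitz boundary. We prove that strong stationarity is necessary at a given control, for all differentiable objectives, if and only if the state has no *plateau*. A plateau is a nonempty open subset of the uncontrolled space-time region on which the state is identically equal to a kink of $f$. For distributed controls with source terms and box constraints, we give a sufficient geometric condition.

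**Key words.** Optimal control of PDEs, nonsmooth optimization, strong stationarity, boundary control, unique continuation

## 1. Introduction.

The subject of this paper is the optimal control of a semilinear parabolic equation whose nonlinearity $f$ has kinks, that is, points where the one-sided derivatives differ. The control acts only on a part of the domain or of its boundary. The state may therefore sit at a kink in a region to which the control has no direct access.

Every local minimizer is Bouligand (B) stationary: the directional derivative of the reduced objective is nonnegative in all feasible directions. Strong stationarity is an optimality system with an adjoint state and a pointwise sign condition on the *kink set* $Z$, the set where the state takes a kink value. It implies B-stationarity. The question is when the converse holds.

Meyer and Susu [13, Theorem 5.3] proved the converse for an abstract parabolic equation with unconstrained controls and a control operator of dense range. They note in [13, Remark 5.5] that their argument needs both hypotheses. Dense range excludes controls on a proper subdomain as well as boundary controls.

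We answer the question for these two types of control. The equation is the semilinear heat equation without source term, $f:\mathbb R\to\mathbb R$ is globally Lipschitz and directionally differentiable, the controls are unconstrained, and the control region satisfies the mild Assumption 5.1. Let $\Pi$ be the union of the open subsets of the uncontrolled region on which the state is identically equal to a kink.

- At every local minimizer, the sign condition of strong stationarity holds almost everywhere outside $\Pi$. Together with an integrated inequality on $\Pi$, this yields a system equivalent to B-stationarity (Theorem 5.6).
- Strong stationarity is necessary at a given control for all differentiable objectives **if and only if** $\Pi=\emptyset$. Otherwise it fails at the unique global minimizer of a quadratic tracking problem. This is our main result, Theorem 5.7.
- The criterion is topological. It can hold although $Z$ fills the uncontrolled region up to a set of arbitrarily small measure (Proposition 6.3).
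- For boundary control, $f=\pm\max\{0,\cdot\}$, and objectives of terminal or regulator type, every local minimizer is strongly stationary (Theorem 6.2).

We now relate these results to earlier work. The use of a dense set of controls is familiar from the obstacle problem [14], and it also underlies the results for nonsmooth equations in [2, 4]. Regularization does not need it, but in general gives only conditions of Clarke type [1, 17]. Control constraints are treated under constraint qualifications in [18] for the obstacle problem and in [3, 7, 15] for semilinear elliptic equations. The condition in [3, 15] asks that $Z$ meet the closure of the active set in a null set. If the uncontrolled region is viewed as an active set, this means that $Z$ is negligible there. A boundary control appears in [15], but together with a distributed control on the whole domain. In [5], a condition on the data is used to exclude level sets of positive measure, which gives Gâteaux differentiability. For the present class of problems, we know of no earlier result that allows a kink set of positive measure outside the control region, and of no necessary and sufficient criterion.

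Our proof starts from a principle of finite-dimensional complementarity theory: each smooth branch of the linearized problem has a multiplier, and uniqueness of multipliers then gives strong stationarity. See [16], and [19] for Banach spaces. A related comparison of two one-sided adjoint states is made in [15]. We use a local form of this principle. The new steps are to show, by unique continuation for both the state and the multipliers, that multipliers can differ only on $\Pi$, and to construct a counterexample on every plateau.

Sections 2 and 3 treat an operator differential equation and recover [13, Theorem 5.3]. Section 4 introduces the heat equation and the unique continuation argument. Section 5 contains the main result and a sufficient condition for problems with source terms and box constraints. Section 6 gives applications.

**Notation.** We write $C$ for a generic positive constant, $r'=r/(r-1)$, $|F|$ for the Lebesgue measure of a set $F$, and $\chi_F$ for its characteristic function. A domain is a connected open set. Open balls in $\mathbb R^n$ are denoted by $\mathbb B_\rho(x)$, and $Q_\rho(t,x):=\,]t-\rho^2,t+\rho^2[\,\times\mathbb B_\rho(x)$. The space $W^{2,1}_m$ consists of the functions $z$ with $z,\partial_tz,\nabla z,\nabla^2z\in L^m$.

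## 2. Standing Assumptions and Preliminaries.

We consider the problem

$$
\left.\begin{aligned}\min\quad&J(y,u)\\ \text{s.t.}\quad&\dot y+Ay+f(y)=Bu+e\ \text{ in }]0,T[,\\ &y(0)=y_0,\quad u\in\mathcal U_{ad}.\end{aligned}\right\}\tag{P}
$$

**Assumption 2.1.**

1. $T>0$ and $1<r<\infty$. The real Banach spaces $X$ and $Y$ are reflexive and separable. We set $\mathcal X:=L^r(]0,T[;X)$ and $\mathcal Y:=L^r(]0,T[;Y)$.
2. $-A$ generates a strongly continuous semigroup on $X$, and its domain $\mathcal D$ is densely embedded in $Y$. With
$$\mathbb W:=W^{1,r}(]0,T[;X)\cap L^r(]0,T[;\mathcal D),\qquad \mathbb W_0:=\{y\in\mathbb W:y(0)=0\},$$
the operator $\partial_t+A:\mathbb W_0\to\mathcal X$ is an isomorphism, and $\mathbb W\hookrightarrow C([0,T];Y)$.
3. $f:Y\to X$ is directionally differentiable and Lipschitz continuous on bounded sets.
4. $\mathcal U$ is a Banach space, $\mathcal U_{ad}\subset\mathcal U$ is convex, and $B:\mathcal U\to\mathcal X$ is linear and bounded. Moreover, $e\in\mathcal X$, and $y_0$ is the initial value of some element of $\mathbb W$.
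5. $J:\mathbb W\times\mathcal U\to\mathbb R$ is Fréchet differentiable.

Local optimality refers to feasible pairs in $\mathbb W\times\mathcal U$. The setting of [13, Section 5] is a special case, once $Y$ is replaced by the closure of $\mathcal D$ in $Y$. The following standard lemma is proved in Appendix A.

**Lemma 2.2.** *Let $F:\,]0,T[\,\times Y\to X$ be measurable in $t$ and Lipschitz continuous with constant $M$ in the second variable, with $F(\cdot,0)\in\mathcal X$. For each $\xi\in\mathcal X$, the equation $\dot z+Az+F(\cdot,z)=\xi$ has a unique solution $z\in\mathbb W_0$. The map $\xi\mapsto z$ is Lipschitz continuous, with a constant that depends on $F$ only through $M$.*

*If $F(t,\cdot)$ is directionally differentiable at $z(t)$ for a.a. $t$, then this map is directionally differentiable at $\xi$. Its derivative in the direction $\zeta$ is the solution $\eta\in\mathbb W_0$ of $\dot\eta+A\eta+F'(\cdot,z;\eta)=\zeta$.*

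From now on, $(\bar y,\bar u)$ is a feasible pair, and

$$g:=\partial_yJ(\bar y,\bar u),\qquad k:=\partial_uJ(\bar y,\bar u),\qquad \mathcal C:=\{\sigma(u-\bar u):\sigma\ge0,\ u\in\mathcal U_{ad}\}.$$

Define $\Phi:\mathcal Y\to\mathcal X$ by $\Phi(v)(t):=f'(\bar y(t);v(t))$. The maps $f'(\bar y(t);\cdot)$ are positively homogeneous, and they are Lipschitz continuous uniformly in $t$ because $\bar y$ is bounded in $Y$. For $h\in\mathcal U$, let $\eta_h\in\mathbb W_0$ solve

$$\dot\eta_h+A\eta_h+\Phi(\eta_h)=Bh.\tag{2.1}$$

**Lemma 2.3 (B-stationarity).** *If $(\bar y,\bar u)$ is locally optimal, then it is B-stationary, that is,*

$$\langle g,\eta_h\rangle+\langle k,h\rangle\ge0\qquad\forall h\in\mathcal C.\tag{2.2}$$

*Proof.* Let $P$ be the radial retraction of $Y$ onto its closed unit ball. Apply Lemma 2.2 to $F(t,z):=f(\bar y(t)+Pz)-f(\bar y(t))$. The solution for $\xi=\tau Bh$ satisfies $z_\tau=\tau\eta_h+o(\tau)$ in $\mathbb W_0$. For small $\tau>0$ we have $Pz_\tau=z_\tau$, so $(\bar y+z_\tau,\bar u+\tau h)$ is feasible. Differentiating $J$ along these pairs gives (2.2). ∎

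## 3. Multipliers.

For $(p,\lambda)\in\mathcal X^*\times\mathcal Y^*=L^{r'}(]0,T[;X^*)\times L^{r'}(]0,T[;Y^*)$ and $v\in\mathcal Y$, put

$$R(p,\lambda;v):=\langle\lambda,v\rangle-\langle p,\Phi(v)\rangle.$$

The set

$$\mathcal N:=\{w\in\mathcal Y:\ \Phi(v+\sigma w)=\Phi(v)+\sigma\Phi(w)\ \ \forall v\in\mathcal Y,\ \sigma\in\mathbb R\}$$

is a subspace of $\mathcal Y$ on which $\Phi$ is linear.

**Definition 3.1.** A pair $(p,\lambda)\in\mathcal X^*\times\mathcal Y^*$ is a *weak multiplier* if

$$\langle p,\dot\eta+A\eta\rangle+\langle\lambda,\eta\rangle=\langle g,\eta\rangle\qquad\forall\eta\in\mathbb W_0,\tag{3.1a}$$
$$\langle B^*p+k,h\rangle\ge0\qquad\forall h\in\mathcal C,\tag{3.1b}$$
$$R(p,\lambda;w)=0\qquad\forall w\in\mathcal N.\tag{3.1c}$$

It is a *strong multiplier* if it satisfies (3.1a), (3.1b), and

$$\langle\lambda(t),v\rangle_Y\ge\langle p(t),f'(\bar y(t);v)\rangle_X\qquad\forall v\in Y,\ \text{for a.a. }t.\tag{3.2}$$

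If a strong multiplier exists, $(\bar y,\bar u)$ is *strongly stationary*. A pair $(q,\mu)$ is a *homogeneous multiplier* if it satisfies (3.1a) with $g=0$, (3.1c), and $\langle q,Bh\rangle=0$ for all $h\in\mathcal C\cap(-\mathcal C)$.

Since $Y$ is separable, (3.2) is equivalent to $R(p,\lambda;\cdot)\ge0$ on $\mathcal Y$. Strong multipliers are therefore weak ones. The difference of two weak multipliers is homogeneous. Inserting $\eta_h$ in (3.1a) gives

$$\langle g,\eta_h\rangle+\langle k,h\rangle=R(p,\lambda;\eta_h)+\langle B^*p+k,h\rangle,\tag{3.3}$$

so strong stationarity implies B-stationarity.

**Proposition 3.2.** *Let $(\bar y,\bar u)$ be B-stationary. For every $v\in\mathcal Y$ there is a weak multiplier with $R(p,\lambda;v)\ge0$.*

*Proof.* For $x=(\eta,h,w,\sigma)$ in the convex cone $\mathcal P:=\mathbb W_0\times\mathcal C\times\mathcal N\times[0,\infty[$, define

$$\begin{aligned}\Lambda x&:=\big(\dot\eta+A\eta+\Phi(w)+\sigma\Phi(v)-Bh,\ \eta-w-\sigma v\big)\in\mathcal X\times\mathcal Y,\\ \ell(x)&:=\langle g,\eta\rangle+\langle k,h\rangle.\end{aligned}$$

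Both maps are restrictions of linear maps. We have $\Phi(w)+\sigma\Phi(v)=\Phi(w+\sigma v)$. Lemma 2.2 and the Lipschitz continuity of $\Phi$ thus give

$$\|\eta-\eta_h\|_{\mathbb W}\le C\|\dot\eta+A\eta+\Phi(\eta)-Bh\|_{\mathcal X}\le C\|\Lambda x\|.$$

By (2.2), there is $C_0$ with $\ell(x)\ge-C_0\|\Lambda x\|$ on $\mathcal P$. Hence

$$\varphi(\zeta):=\inf_{x\in\mathcal P}\big(\ell(x)+C_0\|\zeta-\Lambda x\|\big)$$

is sublinear on $\mathcal X\times\mathcal Y$, and $|\varphi(\zeta)|\le C_0\|\zeta\|$. The Hahn–Banach theorem provides a bounded linear functional $(p,\lambda)\le\varphi$. It satisfies $\langle(p,\lambda),\Lambda x\rangle\le\ell(x)$ on $\mathcal P$. Varying $\eta$, $h$, $w$, and $\sigma$ one at a time gives (3.1a), (3.1b), (3.1c), and $R(p,\lambda;v)\ge0$. ∎

**Corollary 3.3.** *Let $(\bar y,\bar u)$ be B-stationary and $v\in\mathcal Y$. If $R(q,\mu;v)=0$ for all homogeneous multipliers, then $R(p,\lambda;v)\ge0$ for all weak multipliers. In particular, if zero is the only homogeneous multiplier, then there is exactly one weak multiplier, and it is strong.*

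*Proof.* Under the hypothesis, $R(p,\lambda;v)$ has the same value for all weak multipliers. Proposition 3.2 shows that this value is nonnegative. ∎

**Remark 3.4.** This contains [13, Theorem 5.3]. If $\mathcal U_{ad}=\mathcal U$ and $B$ has dense range, a homogeneous multiplier has $q=0$, and then $\mu=0$ by (3.1a). If $g\in L^{r'}(]0,T[;\mathcal D^*)$, as in [13], test (3.1a) with $\phi(t)v$, where $v\in\mathcal D$ and $\phi$ is smooth with $\phi(0)=0$. This gives $p\in W^{1,r'}(]0,T[;\mathcal D^*)$, $-\dot p+A^*p+\lambda=g$, and $p(T)=0$.

## 4. The Heat Equation and Unique Continuation.

The following assumption holds for the rest of the paper.

**Assumption 4.1.** $\Omega\subset\mathbb R^n$ is a bounded domain, $Q:=\,]0,T[\,\times\Omega$, and $2\le s<\infty$. The nonlinearity is the Nemytskii operator of a function $f:\mathbb R\to\mathbb R$ that is Lipschitz continuous with constant $M$ and has one-sided derivatives $f'_\pm$ everywhere. One of two settings is given.

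- **(D) Distributed control.** $1<r\le2$, $X=Y=L^r(\Omega)$, and $A=-\Delta$ with homogeneous Dirichlet conditions. The set $\omega\subset\Omega$ is measurable, $\mathcal U=L^s(]0,T[;L^2(\omega))$, and $B$ is extension by zero.
- **(N) Neumann boundary control.** $\Omega$ is a Lipschitz domain, and $\Gamma\subset\partial\Omega$ is nonempty and relatively open. Here $r=2$, $X=H^1(\Omega)^*$, $Y=L^2(\Omega)$, $\mathcal D=H^1(\Omega)$, $\mathcal U=L^s(]0,T[;L^2(\Gamma))$, and
$$\langle Ay,v\rangle=\int_\Omega\nabla y\cdot\nabla v,\qquad\langle (Bu)(t),v\rangle=\int_\Gamma u(t)\,v.$$
We put $\omega:=\emptyset$.

Assumption 2.1.2 is classical for $r=2$, and follows from [12] in setting (D) for $r<2$. By Lemma 2.2, every control has a unique state. In both settings $\mathcal X^*\hookrightarrow\mathcal Y^*=L^{r'}(Q)$.

If $r=2$ and $\phi\in L^2(Q)$, exactly one $w\in\mathcal X^*$ satisfies $\langle w,\dot\eta+A\eta\rangle=\int_Q\phi\eta$ for all $\eta\in\mathbb W_0$. It is the usual weak solution of $-\dot w+Aw=\phi$, $w(T)=0$. In particular, $w\in C([0,T];L^2(\Omega))$, and $\phi\mapsto w$ is compact on $L^2(Q)$.

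The set of kinks $K:=\{\kappa:f'_+(\kappa)\ne f'_-(\kappa)\}$ is countable, as for every real function with one-sided derivatives. Put

$$c:=\tfrac12\big(f'_+(\bar y)+f'_-(\bar y)\big),\qquad d:=\tfrac12\big(f'_+(\bar y)-f'_-(\bar y)\big),\qquad Z:=\{\bar y\in K\}=\{d\ne0\}.$$

Then $|c|+|d|\le M$ and $\Phi(v)=cv+d|v|$. Consequently, $\mathcal N$ consists of the functions that vanish a.e. on $Z$, and

$$R(p,\lambda;v)=\int_Q\big((\lambda-cp)\,v-d\,p\,|v|\big).\tag{4.1}$$

Condition (3.1c) says that $\lambda=cp$ a.e. in $Q\setminus Z$. Condition (3.2) says that

$$|\lambda-cp|\le-d\,p,\qquad\text{equivalently}\qquad f'_+(\bar y)\,p\le\lambda\le f'_-(\bar y)\,p,\tag{4.2}$$

holds a.e. in $Q$.

We use three standard local facts, for $1<m<\infty$ and either choice of sign. For the first and the third, see [11]. The second is Stampacchia's lemma, applied to $z$ and to $\nabla z$.

- **(F1)** If $z$ and $\partial_tz\pm\Delta z$ belong to $L^m_{loc}$, then $z\in W^{2,1}_{m,loc}$. In particular, on a cylinder, $t\mapsto z(t,\cdot)$ is continuous with values in $L^m_{loc}$. If $m>(n+2)/2$, then $z$ is continuous.
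- **(F2)** If $z\in W^{2,1}_{m,loc}$, then $\partial_tz=\Delta z=0$ a.e. on each level set of $z$.
- **(F3)** Suppose that $z\in W^{2,1}_{m,loc}$ satisfies
$$|\partial_tz\pm\Delta z|\le M|z|\quad\text{a.e.}\tag{4.3}$$
Then $z$ is continuous and lies in $W^{2,1}_{\tilde m,loc}$ for all $\tilde m<\infty$. On compactly contained cylinders with $\rho\le1$,
$$\sup_{Q_{\rho/2}}|z|\le C(n,M)\,|Q_\rho|^{-1/2}\|z\|_{L^2(Q_\rho)}.$$

We also need the following inequality of Escauriaza, Fernández, and Vessella [9, Theorem 2(2)]. There is $N=N(n,M)$ such that, if $|\partial_tz+\Delta z|\le M|z|$ in $[0,16]\times\mathbb B_4$ and $0<\rho\le1/2$, then

$$\int_{\mathbb B_1}z(0,\cdot)^2\le\Big(\int_{\mathbb B_\rho}z(0,\cdot)^2\Big)^{\vartheta}\Big(N\int_0^{16}\!\!\int_{\mathbb B_4}z^2\Big)^{1-\vartheta},\qquad\vartheta=\frac1{1+N\log(1/\rho)}.\tag{4.4}$$

The next lemma is a known type of consequence. The density point argument follows the elliptic one in [6].

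**Lemma 4.2 (Unique continuation).** *Let $I$ be an open interval, let $D\subset\mathbb R^n$ be a domain, and let $z\in W^{2,1}_{m,loc}(I\times D)$ satisfy (4.3). Then almost every point $(t,x)$ of $\{z=0\}$ has the property that $z(t,\cdot)\equiv0$ in $D$.*

*Proof.* Almost every point of $\{z=0\}$ is a density point of this set with respect to the cylinders $Q_\rho$. At such a point $(t,x)$, (F3) gives

$$\sup_{Q_{\rho/2}}|z|\le C\Big(\frac{|Q_\rho\cap\{z\ne0\}|}{|Q_\rho|}\Big)^{1/2}\sup_{Q_\rho}|z|=o(1)\sup_{Q_\rho}|z|\qquad(\rho\to0).$$

By iteration, $z(t,\cdot)$ vanishes to infinite order at $x$.

Suppose that the function in (4.4) satisfies $z(0,x')=O(|x'|^j)$. Letting $\rho\to0$ bounds the left side of (4.4) by $e^{-2j/N}N\iint z^2$. If this holds for all $j$, then $z(0,\cdot)=0$ in $\mathbb B_1$. After scaling, translation and, if necessary, reversal of time, we obtain the following statement. A zero $x'$ of infinite order of $z(t,\cdot)$ forces $z(t,\cdot)=0$ in $\mathbb B_\rho(x')$, whenever $\rho\le1$ and $Q_{4\rho}(t,x')\Subset I\times D$. The zeros of infinite order thus form a nonempty, open and relatively closed subset of $D$, which must be $D$. ∎

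**Lemma 4.3 (Localization).**

1. *Every homogeneous multiplier satisfies $q\in W^{2,1}_{r',loc}(Q)$ and $\partial_tq+\Delta q=\mu$. Moreover, $\mu=cq$ a.e. in $(Q\setminus Z)\cup\{q=0\}$.*
2. *Let $(\bar y,\bar u)$ be B-stationary, and let $F\subset Q$ be measurable. Suppose that $q=0$ a.e. in $F$ for all homogeneous multipliers. Then all weak multipliers coincide a.e. in $F$ and satisfy (4.2) there.*

*Proof.* For the first part, test (3.1a) with $\eta\in C_c^\infty(Q)$, and use (F1), (3.1c), and (F2).

In the second part, it follows that $q=\mu=0$ a.e. in $F$, so the weak multipliers coincide there. Corollary 3.3 applies to $v=\pm\chi_{F'}$ for every measurable $F'\subset F$. By (4.1), $\int_{F'}(\pm(\lambda-cp)-d\,p)\ge0$, which gives (4.2). ∎

## 5. Strong Stationarity.

Except in Section 5.3, we work from now on under the following assumption.

**Assumption 5.1.** We have $r=2$, $e=0$, and $\mathcal U_{ad}=\mathcal U$. In setting (D), $\omega$ is relatively closed in $\Omega$, and each component $G$ of $\Omega\setminus\omega$ is contained in a domain $\hat G\subset G\cup\omega$ with $|\hat G\setminus G|>0$.

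The geometric condition holds for every relatively closed set of positive measure with connected complement; take $\hat G=\Omega$. It also holds for the relative closure of a nonempty Lipschitz open subset of $\Omega$; add to $G$ a small coordinate neighborhood of a point of $\partial G\cap\Omega$.

In setting (N), the only component is $G=\Omega$. We then put $\hat G:=\Omega\cup\mathbb B$, where $\mathbb B$ is a ball centered on $\Gamma$ with $\mathbb B\cap\partial\Omega\subset\Gamma$. Again $|\hat G\setminus G|>0$.

**Definition 5.2.** The *plateau set* $\Pi$ of $\bar y$ is the union of all open subsets of $]0,T[\,\times(\Omega\setminus\omega)$ on which $\bar y$ is a.e. equal to a constant $\kappa\in K$.

### 5.1. An optimality system without constraint qualification.

By (F1), every state $y$ belongs to $W^{2,1}_{2,loc}(Q)$, and

$$\partial_ty-\Delta y+f(y)=0\quad\text{a.e. in }]0,T[\,\times(\Omega\setminus\omega).\tag{5.1}$$

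If $f(\kappa)=0$, then $y-\kappa$ satisfies (4.3) in this region. This restricts the shape of $Z$.

**Lemma 5.3 (Structure of the kink set).** *Let $G$ be a component of $\Omega\setminus\omega$.*

1. *If $\bar y$ equals a constant $\kappa$ on a nonempty open cylinder $I\times D\subset\,]0,T[\,\times G$, then $f(\kappa)=0$ and $\bar y=\kappa$ on $I\times G$.*
2. *Let $\mathcal T_G$ be the union of all open intervals $I\subset\,]0,T[$ with $|Z\cap(I\times G)|=0$. Then*
$$\big(\,]0,T[\,\setminus\overline{\mathcal T_G}\,\big)\times G\subset\Pi.$$

*Proof.* The first part follows from (5.1), Lemma 4.2, and Fubini's theorem.

For the second part, let $E$ be the set of $t\in\,]0,T[$ for which $\bar y(t)|_G$ is a constant and this constant is a zero of $f$. The set $E$ is relatively closed, since $\bar y\in C([0,T];L^2(\Omega))$.

Consider the level set $\{\bar y=\kappa\}$ in $]0,T[\,\times G$ for some $\kappa\in K$. If $f(\kappa)\ne0$, it is a null set by (F2) and (5.1). If $f(\kappa)=0$, it is contained in $E\times G$ up to a null set, by Lemma 4.2. Since $K$ is countable and $E$ is relatively closed, we obtain $]0,T[\,\setminus E\subset\mathcal T_G$.

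Now let $I$ be a nonempty open interval in $]0,T[\,\setminus\overline{\mathcal T_G}$. Then $I\subset E$, so $\bar y(t,x)=a(t)$ on $I\times G$, with $f(a(t))=0$. By (5.1), $a$ is constant. This constant belongs to $K$, because otherwise $I\subset\mathcal T_G$. Hence $I\times G\subset\Pi$. ∎

The set $\overline{\mathcal T_G}\setminus\mathcal T_G$ may have positive measure, and the state may sit at a kink at all of these times. The next result shows that the multipliers are nevertheless determined there.

**Proposition 5.4.** *Every homogeneous multiplier vanishes a.e. in $Q\setminus\Pi$.*

*Proof.* We have $B^*q=0$. In setting (D), this means $q=0$ a.e. in $]0,T[\,\times\omega$, and Lemma 4.3 gives $\mu=0$ there.

In setting (N), it means that the trace of $q$ vanishes on $]0,T[\,\times\Gamma$. For $\eta\in C_c^\infty(]0,T[\,\times\hat G)$, the restriction $\eta|_Q$ belongs to $\mathbb W_0$, and Green's formula gives $\int_Q\nabla q\cdot\nabla\eta=-\int_Qq\,\Delta\eta$. By (3.1a), the extensions of $q$ and $\mu$ by zero therefore satisfy $\partial_tq+\Delta q=\mu$ in $]0,T[\,\times\hat G$.

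In both settings, and for each component $G$, we thus have

$$q\in W^{2,1}_{2,loc}(]0,T[\,\times\hat G),\qquad\partial_tq+\Delta q=\mu,\qquad q=\mu=0\ \text{ a.e. in }]0,T[\,\times(\hat G\setminus G).$$

Let $I$ be an open interval with $|Z\cap(I\times G)|=0$. Then $\mu=cq$ a.e. in $I\times G$, so $q$ satisfies (4.3) in $I\times\hat G$. Since $|\hat G\setminus G|>0$, Lemma 4.2 and Fubini's theorem give $q(t)=0$ in $\hat G$ for a.a. $t\in I$.

The map $t\mapsto q(t)\in L^2_{loc}(\hat G)$ is continuous on $]0,T[$. Hence $q(t)=0$ in $G$ for all $t\in\overline{\mathcal T_G}\,\cap\,]0,T[$. There are countably many components, so Lemma 5.3 shows that $q=0$ a.e. in $Q\setminus\Pi$. By Lemma 4.3, the same holds for $\mu$. ∎

We next select a weak multiplier of Clarke type. Such multipliers are classically obtained by regularization [1, 17]. Here it is enough to smooth the linearized equation.

**Lemma 5.5.** *If $(\bar y,\bar u)$ is B-stationary, there is a weak multiplier of the form $(p,\theta p)$, with $\theta\in L^\infty(Q)$ and $|\theta-c|\le|d|$ a.e.*

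*Proof.* Let $\zeta_h\in\mathbb W_0$ solve

$$\dot\zeta+A\zeta+c\,\zeta+d\sqrt{1+\zeta^2}=Bh.$$

Since $0\le\sqrt{1+\zeta^2}-|\zeta|\le1$, Lemma 2.2 bounds $\|\zeta_h-\eta_h\|_{\mathbb W}$ independently of $h$. By (2.2), $j(h):=\langle g,\zeta_h\rangle+\langle k,h\rangle$ is bounded below on $\mathcal U$. It is also continuous and Gâteaux differentiable, by Lemma 2.2. Ekeland's variational principle [8] gives a sequence with $j'(h_m)\to0$ in $\mathcal U^*$.

Put $\theta_m:=c+d\,\zeta_{h_m}(1+\zeta_{h_m}^2)^{-1/2}$, and define $p_m\in\mathcal X^*$ by

$$\langle p_m,\dot\eta+A\eta+\theta_m\eta\rangle=\langle g,\eta\rangle\qquad\forall\eta\in\mathbb W_0.$$

Then $j'(h_m)=B^*p_m+k$, and $\{p_m\}$ is bounded in $\mathcal X^*$ by Lemma 2.2. The difference $p_m-p_1$ solves the backward heat equation with right side $\theta_1p_1-\theta_mp_m$, which is bounded in $L^2(Q)$. Thus $\{p_m\}$ is relatively compact in $L^2(Q)$.

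Along a subsequence, $p_m\to p$ weakly in $\mathcal X^*$ and strongly in $L^2(Q)$, and $\theta_m\to\theta$ weakly-$*$ in $L^\infty(Q)$. In the limit, $(p,\theta p)$ satisfies (3.1a), $B^*p+k=0$, and $|\theta-c|\le|d|$. The last inequality implies (3.1c). ∎

**Theorem 5.6 (Optimality system).** *Under Assumptions 4.1 and 5.1, the pair $(\bar y,\bar u)$ is B-stationary if and only if there are $p\in\mathcal X^*$ and $\theta\in L^\infty(Q)$ such that*

$$\langle p,\dot\eta+A\eta+\theta\eta\rangle=\partial_yJ(\bar y,\bar u)\eta\qquad\forall\eta\in\mathbb W_0,\tag{5.2a}$$
$$B^*p+\partial_uJ(\bar y,\bar u)=0,\tag{5.2b}$$
$$\theta\in\operatorname{conv}\{f'_-(\bar y),f'_+(\bar y)\}\qquad\text{a.e. in }Q,\tag{5.2c}$$
$$\big(f'_+(\bar y)-f'_-(\bar y)\big)\,p\le0\qquad\text{a.e. in }Q\setminus\Pi,\tag{5.2d}$$
$$\int_\Pi p\,\big(\theta\eta_h-f'(\bar y;\eta_h)\big)\ge0\qquad\forall h\in\mathcal U.\tag{5.2e}$$

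*In particular, every local minimizer satisfies (5.2). The functions $p$ and $\theta p$ are uniquely determined in $Q\setminus\Pi$.*

*Proof.* Let the pair be B-stationary. Lemma 5.5 gives (5.2a)–(5.2c). Proposition 5.4 and Lemma 4.3 give (5.2d) and the uniqueness. For every homogeneous multiplier, Proposition 5.4 and (2.1) yield

$$R(q,\mu;\chi_\Pi\eta_h)=R(q,\mu;\eta_h)=\langle\mu,\eta_h\rangle+\langle q,\dot\eta_h+A\eta_h\rangle-\langle q,Bh\rangle=0.$$

Corollary 3.3 with $v=\chi_\Pi\eta_h$ now gives (5.2e).

Conversely, (5.2c) and (5.2d) imply (4.2) in $Q\setminus\Pi$ for $\lambda=\theta p$. With (5.2e), this gives $R(p,\lambda;\eta_h)\ge0$. Then (2.2) follows from (3.3). ∎

### 5.2. The exact criterion.

We come to the main result. Fix $\alpha>0$, and consider the tracking functionals

$$J(y,u)=\tfrac12\|y-y_d\|^2_{L^2(Q)}+\tfrac\alpha2\|u-\bar u\|^2_{L^2},\qquad y_d\in\bar y+C_c^\infty(Q).\tag{5.3}$$

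The control norm is taken over $]0,T[\,\times\omega$ or $]0,T[\,\times\Gamma$.

**Theorem 5.7 (Strong stationarity).** *Let Assumptions 4.1 and 5.1 hold, and let $(\bar y,\bar u)$ be feasible. The following statements are equivalent.*

1. *$\Pi=\emptyset$.*
2. *For every Fréchet differentiable $J$ for which $(\bar y,\bar u)$ is locally optimal, or merely B-stationary, there is a unique strong multiplier.*
3. *For every $J$ of the form (5.3) for which $(\bar y,\bar u)$ is the unique global minimizer, there is a strong multiplier.*

*Proof.* Statement 1 implies statement 2 by Lemma 2.3, Proposition 5.4, and Corollary 3.3. Statement 2 clearly implies statement 3. We assume $\Pi\ne\emptyset$ and show that statement 3 fails.

Choose an interval $I=\,]t_0,t_1[$ and a ball $D$ such that $I\times D\Subset\,]0,T[\,\times(\Omega\setminus\omega)$ and $\bar y=\kappa\in K$ on $I\times D$. Then $f(\kappa)=0$, and

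$$f(\kappa+z)=c_0z+d_0|z|+\varrho(z),\qquad d_0\ne0,\quad|c_0|\le M,\quad\varrho(z)=o(|z|).$$

*(i) A weight that changes sign.* Take $a\in C_c^\infty(]0,1[)$ with $a\ge0$, $|a'|\le1$, and $a'(\sigma_0)=-1$ for some $\sigma_0$. Take $b\in C_c^\infty(D)$ with $0\le b\le1$ and $\max b=1$. Put

$$\psi(t,x):=\tau\,a\Big(\frac{t-t_0}\tau\Big)\,b(x),$$

where $\tau\in\,]0,t_1-t_0[$ is so small that

$$|\Delta\psi+M\psi|\le\tfrac14,\qquad4Me^{MT}|\Omega|^{1/2}\,\tau<\big\|(b-\tfrac12)^+\big\|_{L^2(D)}.\tag{5.4}$$

Choose $\xi\in C_c^\infty(]t_0,t_0+\tau[\,\times D)$ with $0\le\xi\le1$ and $\xi=1$ on $\operatorname{supp}\psi$. Define

$$\pi:=\partial_t\psi+\Delta\psi+M\psi+\tfrac14\xi,\qquad\gamma:=-\partial_t\pi-\Delta\pi+c_0\pi.$$

With $t_*:=t_0+\sigma_0\tau$, we have

$$|\pi|\le2\xi,\qquad\pi(t_*,\cdot)\le\tfrac12-b.\tag{5.5}$$

*(ii) An inequality for states near $\bar y$.* Let $(y,u)$ be feasible, and put $z:=y-\bar y$. By (5.1), $\partial_tz-\Delta z+f(\kappa+z)=0$ in $I\times D$. Kato's inequality gives $\partial_t|z|-\Delta|z|\le M|z|$ there, in the sense of distributions. Testing with $\psi\ge0$, we obtain

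$$\int_Q\pi|z|\ge\tfrac14\int_Q\xi|z|.$$

Testing the equation for $z$ with $\pi$ gives $\int_Q\gamma z=-\int_Q\pi\,(d_0|z|+\varrho(z))$. Therefore

$$-\frac1{d_0}\int_Q\gamma z\ge\int_Q\xi\Big(\frac{|z|}4-\frac{2|\varrho(z)|}{|d_0|}\Big).\tag{5.6}$$

By (F3), $\sup_{\operatorname{supp}\xi}|z|\le C\|z\|_{L^2(Q)}$, with $C$ independent of $(y,u)$. Hence there is $\delta>0$ such that the right side of (5.6) is nonnegative whenever $\|z\|_{L^2(Q)}\le\delta$.

*(iii) Global optimality.* Choose $\varepsilon>0$ with $2\varepsilon\|\gamma\|_{L^2(Q)}\le\delta|d_0|$, and set $y_d:=\bar y+\varepsilon\gamma/d_0$. For every feasible pair,

$$J(y,u)-J(\bar y,\bar u)=\tfrac12\|z\|_{L^2(Q)}^2-\frac\varepsilon{d_0}\int_Q\gamma z+\tfrac\alpha2\|u-\bar u\|_{L^2}^2\ge\tfrac\alpha2\|u-\bar u\|_{L^2}^2.$$

Here we use step (ii) if $\|z\|_{L^2(Q)}\le\delta$, and the Cauchy–Schwarz inequality otherwise. So $(\bar y,\bar u)$ is the unique global minimizer.

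*(iv) There is no strong multiplier.* Suppose that $(p,\lambda)$ is one. By (4.2), $\lambda=\theta p$ with $|\theta|\le M$, and $P:=-d_0p/\varepsilon$ is nonnegative a.e. in $I\times D$. Since $g=-\varepsilon\gamma/d_0$, the function $P$ is the weak solution of $-\dot P+AP+\theta P=\gamma$, $P(T)=0$. Thus $w:=P-\pi$ solves

$$-\dot w+Aw+\theta w=(c_0-\theta)\pi,\qquad w(T)=0.$$

The right side is bounded by $4M$ and vanishes outside a time interval of length $\tau$. The energy estimate gives

$$\|w(t_*)\|_{L^2(\Omega)}\le e^{MT}\int_0^T\|(c_0-\theta)\pi\|_{L^2(\Omega)}\,dt\le4Me^{MT}|\Omega|^{1/2}\tau.$$

On the other hand, $P\in C([0,T];L^2(\Omega))$, so $P(t_*)\ge0$ a.e. in $D$. By (5.5), $w(t_*)\ge b-\frac12$ a.e. in $D$. This contradicts (5.4). ∎

### 5.3. Source terms and control constraints.

In this subsection we drop Assumption 5.1. We consider setting (D) with an arbitrary measurable $\omega$, an arbitrary $e\in L^r(Q)$, and

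$$\mathcal U_{ad}=\{u\in\mathcal U:u_a\le u\le u_b\ \text{a.e.}\},$$

where the bounds are measurable and may be infinite. Lemma 5.3 is no longer available, and we obtain only a sufficient condition.

For measurable $F\subset Q$, let $\operatorname{supp}F$ be the set of points of $Q$ all of whose neighborhoods meet $F$ in positive measure. Put

$$\mathcal I:=\{(t,x)\in\,]0,T[\,\times\omega:u_a<\bar u<u_b\},\qquad O:=Q\setminus\operatorname{supp}(Z\setminus\mathcal I).$$

A *horizontal component* of the open set $O$ is a set $\{t\}\times D$, where $D$ is a component of $\{x:(t,x)\in O\}$. Let $V$ be the union of the horizontal components that meet $\operatorname{supp}\mathcal I$.

**Theorem 5.8.** *In this setting, let $(\bar y,\bar u)$ be B-stationary. There is a unique strong multiplier if $|Z\setminus\mathcal I|=0$, or if*

$$r<1+\tfrac2n\qquad\text{and}\qquad|Z\setminus(\mathcal I\cup\overline V)|=0.\tag{5.7}$$

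*Proof.* Let $(q,\mu)$ be a homogeneous multiplier. It suffices to prove that $q=0$ a.e. in $Z$. Indeed, Lemma 4.3 then gives $\mu=cq$ a.e. in $Q$. Since $\partial_t+A+c$ maps $\mathbb W_0$ onto $\mathcal X$, it follows that $q=\mu=0$, and Corollary 3.3 applies.

If $F\subset\{u_a+\delta\le\bar u\le u_b-\delta\}$ is measurable and $\delta>0$, then $\pm\chi_F\in\mathcal C$. Hence $q=0$ a.e. in $\mathcal I$, which settles the first case.

Now assume (5.7). Then $r'>(n+2)/2$, so $q$ is continuous in $Q$ by (F1). By Lemma 4.3, $q$ satisfies (4.3) in $O$.

Let $(t,x)\in V$. Choose $(t,x')\in\operatorname{supp}\mathcal I$ in the same horizontal component, and a domain $D\ni x,x'$ with $\{t\}\times\overline D\subset O$. For all small $\delta>0$, the cylinder $]t-\delta,t+\delta[\,\times D$ lies in $O$ and meets $\mathcal I$ in positive measure. By Lemma 4.2, there is $t'$ with $|t'-t|<\delta$ and $q(t',\cdot)\equiv0$ in $D$. Letting $\delta\to0$ gives $q(t,x)=0$. By continuity, $q=0$ in $\overline V\cap Q$, and hence a.e. in $Z$. ∎

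**Remark 5.9.** The condition $|Z\setminus\mathcal I|=0$ is the parabolic counterpart of the one in [3, 15], without the closure of the active set. Condition (5.7) allows $|Z\setminus\mathcal I|>0$. For example, let $\mathcal I$ contain $]0,T[\,\times\omega_0$ for some nonempty open set $\omega_0$. Let $Z\setminus\mathcal I\subset\,]0,T[\,\times H$, where $H\subset\Omega$ is compact and nowhere dense and $\Omega\setminus H$ is connected. Then $V$ is dense in $Q$, whatever the measure of $H$. The bound on $r$ restricts the objective, since $J$ must be differentiable on the corresponding space $\mathbb W$.

## 6. Application to Concrete Settings.

Assumptions 4.1 and 5.1 are in force again. We first determine the nonlinearities for which no condition on the state is needed. We say that strong stationarity is *always necessary* if it holds at every local minimizer, for all $y_0$ and all Fréchet differentiable $J$.

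**Corollary 6.1.**

1. *In setting (N), strong stationarity is always necessary if and only if $f$ is differentiable at each of its zeros.*
2. *In setting (D), let $\Omega$ be a Lipschitz domain, and let $\omega\subset\Omega$ be compact with $|\omega|>0$ and $\Omega\setminus\omega$ connected. Then strong stationarity is always necessary if and only if $f(0)\ne0$ or $f$ is differentiable at $0$.*

*Proof.* If $\Pi\ne\emptyset$, Lemma 5.3 gives $\bar y=\kappa$ on some set $I\times G$, with $\kappa\in K$ and $f(\kappa)=0$. In the second case, the Dirichlet condition forces $\kappa=0$. Conversely, for such a $\kappa$, the pair $(\bar y,\bar u)=(\kappa,0)$ is feasible for $y_0=\kappa$, and it has $\Pi\ne\emptyset$. Both claims now follow from Theorem 5.7. ∎

The example of [13, Section 6] has $f=-\max\{0,\cdot\}$ and $y_0=0$. Restrict its controls to a set $\omega\ne\Omega$ as in Assumption 5.1, and apply Theorem 5.7 to the pair $(0,0)$. We obtain $y_d\in C_c^\infty(Q)$ for which the unique global minimizer of $\frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2$ is not strongly stationary. The density hypothesis of [13, Theorem 5.3] therefore cannot simply be deleted.

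### 6.1. Boundary control.

For a common class of objectives, plateaus do no harm.

**Theorem 6.2.** *In setting (N), let*

$$J(y,u)=J_T(y(T))+\int_QL(y)+\frac\alpha2\int_0^T\!\!\int_\Gamma u^2,$$

*where $\alpha\ge0$, $J_T$ is Fréchet differentiable on $L^2(\Omega)$, and $L\in C^1(\mathbb R)$ has a Lipschitz continuous derivative. Assume that $L'(\kappa)=0$ for every $\kappa\in K$ with $f(\kappa)=0$. Then B-stationarity and strong stationarity are equivalent. In particular, every local minimizer is strongly stationary.*

*Proof.* Let $(\bar y,\bar u)$ be B-stationary, and take $p$ and $\theta$ from Theorem 5.6. We show that $p=0$ a.e. in $\Pi$. Then (4.2) holds a.e. in $Q$ for $\lambda=\theta p$.

By Lemma 5.3, $\Pi$ is a countable union of sets $I\times\Omega$ on which $\bar y=\kappa\in K$, with $f(\kappa)=0$. On such an interval the state equation gives $B\bar u=0$. Traces of $H^1(\Omega)$ are dense in $L^2(\Gamma)$, so $\bar u=0$ on $I\times\Gamma$. By (5.2b), the trace of $p$ vanishes there.

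For $\eta\in C_c^\infty(I\times\hat G)$, we have $\langle g,\eta|_Q\rangle=\int_QL'(\kappa)\eta=0$. As in the proof of Proposition 5.4, the extension of $p$ by zero solves $\partial_tp+\Delta p=\theta p$ in $I\times\hat G$. It vanishes in $I\times(\hat G\setminus\Omega)$, so (F1) and Lemma 4.2 give $p=0$ in $I\times\Omega$. ∎

For $f=\pm\max\{0,\cdot\}$, this covers

$$J(y,u)=\tfrac12\|y(T)-y_T\|_{L^2(\Omega)}^2+\tfrac\beta2\|y\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{L^2}^2$$

for all $y_0,y_T\in L^2(\Omega)$ and $\alpha,\beta\ge0$, however small the open set $\Gamma$ is.

### 6.2. Large kink sets without a plateau.

Finally, we show that the condition $\Pi=\emptyset$ is strictly weaker than the requirement that $Z$ be negligible outside the control region.

We use the null controllability theorem of Fernández-Cara and Zuazua [10] in the following special case. Let $\partial\Omega$ be of class $C^2$, and let $f$ be globally Lipschitz with $f(0)=0$. Then the Dirichlet problem can be steered from any initial state in $L^2(\Omega)$ to zero, in any positive time, by a bounded control supported in any given nonempty open set.

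**Proposition 6.3.** *In setting (D), let $n\ge2$, let $\partial\Omega$ be of class $C^2$, and let $\omega\subset\Omega$ be a closed ball. Let $f=-\max\{0,\cdot\}$ and $y_0=0$. For each $\varepsilon\in\,]0,T[$, there is a feasible pair with $\Pi=\emptyset$ such that $\bar y(t)=0$ on $\Omega\setminus\omega$ for all $t$ outside a set of measure at most $\varepsilon$. The control-to-state map is not Gâteaux differentiable at $\bar u$.*

*Proof.* The set $G:=\Omega\setminus\omega$ is connected. For each open interval $I\Subset\,]0,T[$, there is a feasible pair with bounded control whose state vanishes outside $I$ and is not identically zero on $I\times G$. Indeed, take $u=1$ on the first half of $I$, which makes the state positive, and steer the state to zero on the second half. Positive multiples of this pair are feasible, because $f$ is positively homogeneous.

Let $I_1,I_2,\dots$ enumerate the nonempty open subintervals of $]0,T[$ with rational endpoints. We define feasible pairs $(y_j,u_j)$ and open sets $\mathcal T_j:=\{t:y_j(t)|_G\ne0\}$ inductively. If $I_j$ meets $\mathcal T_1\cup\dots\cup\mathcal T_{j-1}$, take the zero pair. Otherwise, take a pair as above for a subinterval of $I_j$ of length at most $\varepsilon2^{-j}$, scaled so that $\|y_j\|_{\mathbb W}+\|u_j\|_{L^\infty}\le2^{-j}$. The sets $\mathcal T_j$ are pairwise disjoint. Their union $\mathcal T$ is dense in $]0,T[$, and $|\mathcal T|\le\varepsilon$.

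Put $\bar y:=\sum_jy_j\in\mathbb W_0$. Then

$$\dot{\bar y}+A\bar y+f(\bar y)=\sum_jBu_j+f(\bar y)-\sum_jf(y_j)\in L^\infty(]0,T[;L^2(\Omega)).$$

At each time, at most one $y_j(t)$ is nonzero on $G$. The right side therefore vanishes on $]0,T[\,\times G$, and it equals $B\bar u$ for some $\bar u\in\mathcal U$. We have $\bar y(t)|_G\ne0$ exactly for $t\in\mathcal T$. Since $K=\{0\}$ and $\mathcal T$ is dense, Lemma 5.3 gives $\Pi=\emptyset$.

If $h\mapsto\eta_h$ were linear, adding (2.1) for $h$ and $-h$ would give $d\,|\eta_h|=0$ a.e. For $h=1$, the function $\eta_h$ solves a linear heat equation with bounded potential and right side $\chi_\omega$. It is therefore positive in $Q$ by the strong maximum principle. This contradicts $|Z|\ge(T-\varepsilon)|G|>0$. ∎

By Theorem 5.7, B-stationarity and strong stationarity are equivalent at these controls for every differentiable objective.

## Appendix A. Solvability and Directional Differentiability.

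*Proof of Lemma 2.2.* By the variation of constants formula, the restriction of $z\in\mathbb W_0$ to $[0,t]$ depends only on the restriction of $\dot z+Az$ to $]0,t[$. Assumption 2.1.2 therefore gives

$$\|z(t)\|_Y^r\le C\int_0^t\|\dot z+Az\|_X^r\,d\sigma\qquad\forall t\in[0,T].\tag{A.1}$$

Consider the map $z\mapsto(\partial_t+A)^{-1}(\xi-F(\cdot,z))$ on $C([0,T];Y)$. By (A.1), its $m$th iterate has Lipschitz constant at most $((CM^rT)^m/m!)^{1/r}$. It thus has a unique fixed point, which lies in $\mathbb W_0$.

For two solutions, (A.1) and Gronwall's lemma give $\|z_1-z_2\|_{C([0,T];Y)}\le C\|\xi_1-\xi_2\|_{\mathcal X}$. The equation and the boundedness of $(\partial_t+A)^{-1}$ then give the same bound in $\mathbb W$. The constants depend on $F$ only through $M$.

For the last assertion, note that $F'(t,z(t);\cdot)$ has Lipschitz constant $M$, so $\eta$ is well defined. The function $z+\tau\eta$ solves the original equation with right side

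$$\xi+\tau\zeta+\big[F(\cdot,z+\tau\eta)-F(\cdot,z)-\tau F'(\cdot,z;\eta)\big].$$

By dominated convergence, the bracket is $o(\tau)$ in $\mathcal X$. By the Lipschitz estimate, the solution for $\xi+\tau\zeta$ equals $z+\tau\eta+o(\tau)$ in $\mathbb W$. ∎
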